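# Learning the Geometry of Drift in Exp-Concave Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For exp-concave losses on $\mathbb R^d$, Li et al. [1] proved that following a comparator of Euclidean path length $P_T$ costs $d^{1/3}T^{1/3}P_T^{2/3}$. This rate charges for all $d$ directions, whether or not the comparator uses them. We show that the cost is set by the Gaussian width of the directions in use, and that an efficient learner need not be told what they are. If the path length $P_B$ is measured in any norm with unit ball $B$, the minimax regret in the curved regime is $\widetilde\Theta((\omega(B)^2TP_B^2)^{1/3})$, where $\omega$ denotes Gaussian width. Our main result is, for each $\delta>0$, a single polynomial-time learner that guarantees
$$
\operatorname{Reg}_T(u_{1:T})\le\widetilde O\Big(d^{O(1/\delta)}+d^{\delta}\big(\omega(B)^2TP_B^2\big)^{1/3}\Big)
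$$
simultaneously for all ellipsoids, all symmetric polytopes with polynomially many vertices or facets, and all convex hulls of polynomially many such sets. This covers drift in an unknown subspace, union of subspaces, or dictionary, without stochastic or incoherence assumptions. For ellipsoids and comparators of bounded speed, the factor $d^\delta$ disappears and the additive term falls to $d^2$, which is optimal up to logarithms. The learner is deterministic and proper, and uses one gradient and one Euclidean projection per round.

## 1 Introduction

A forecasting or recommendation model may have many parameters and yet change under the influence of only a few factors. Online convex optimization describes such problems without a statistical model. In round $t$ the learner selects $w_t$ in a convex set $\mathcal W\subset\mathbb R^d$ and then receives a loss $f_t$. Its dynamic regret [2] against a path $u_{1:T}$ is
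$$
\operatorname{Reg}_T(u_{1:T})=\sum_{t=1}^T\big[f_t(w_t)-f_t(u_t)\big].
$$
For exp-concave losses, Baby and Wang [3] found the rate $T^{1/3}P_T^{2/3}$ in fixed dimension. For Euclidean path length, its coefficient was reduced to $d$ [4], then to $d^{2/3}$ [5, 6], and finally to the optimal $d^{1/3}$ [1].

The comparator in the lower bound of [1] keeps moving in new directions that fill the whole space. If it stayed in a $k$-dimensional subspace, one would hope to pay $k^{1/3}$. But the learner never observes the comparator, and the gradients need not lie anywhere near that subspace. Aggregating over a net of candidate subspaces takes exponential time.

> **Question.** *Which property of the comparator's directions of motion determines dynamic regret, and can a polynomial-time learner exploit it without knowing those directions?*

**A geometry-adaptive answer.** The relevant property is Gaussian width. The Euclidean ball has $\omega(B)^2\asymp d$, which explains the rate of [1]. For a large class of sets $B$, one efficient learner comes within a factor $d^\delta$ of the best learner designed for $B$, after an additive cost polynomial in $d$ (Corollary 5.3). The set $B$ may be chosen in hindsight.

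For example, suppose every increment of the comparator lies in one of $N$ unknown subspaces of dimension $k$. For any fixed integer $p\ge1$, we obtain
$$
\operatorname{Reg}_T(u_{1:T})\le\widetilde O\Big(d^{2p+1}+(Nd)^{1/(3p)}\,k^{1/3}T^{1/3}P_T^{2/3}\Big).
$$
Table 1 compares the results for a single subspace.

**Table 1.** Regret for drift in an unknown $k$-dimensional subspace. Logarithms are suppressed.

| Work | Coefficient of $T^{1/3}P_T^{2/3}$ | Additive term | Mechanism |
|---|---|---|---|
| Zhang et al. [4] | $d$ | $d$ | Mixability |
| Wang et al. [5, 6] | $d^{2/3}$ | $d$ | Switching and interval reductions |
| Li et al. [1] | $d^{1/3}$ | $d$ | Gaussian histories |
| **Theorem 4.1**, all paths | $d^{\delta}k^{1/3}$ | $d^{O(1/\delta)}$ | Moment tests |
| **Theorem 4.2**, constant speed | $k^{1/3}$ | $d^2$ | Spectral tests |
| **Theorem 5.1**, lower bound | $k^{1/3}$ | — | Holds for a known subspace |

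**An efficient upper bound.** The learner never estimates $B$. It predicts so that its gradients pass a list of tests that a martingale difference sequence would pass. A least-squares filter then bounds the regret by a linear function of the comparator's increments. The tests force the coefficient vectors of this function to be dominated, on average, by a Gaussian vector. This gives a bound for all $B$ at once.

**A matching lower bound.** Gaussian width is necessary for every $B$, even when $B$ is known (Theorem 5.1). An additive term $d^{\Omega(p)}$ in the general guarantee, and $\widetilde\Omega(d^2)$ in the bounded-speed guarantee, is necessary regardless of running time (Theorem 5.2).

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithm and its guarantees, Section 5 the lower bounds, and Section 6 the remaining questions. Appendix A contains preliminaries, and Appendices B and C contain the proofs.

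## 2 Related work

**Curvature and path length.** The bounds in [1, 3–6] fix the path norm in advance. The closest work is [1], from which we take the covariance floor and the block structure of the lower bound. We replace its potential analysis with a dual one. Sparse coding [7] and kernel reductions [8] exploit other structure in the path, through a dictionary or kernel supplied to the learner.

**Learning shared structure.** Nuclear norms are a standard way to learn a subspace common to many tasks [9]. Higher moments underlie algorithms for dictionary learning [10], including improper ones without a generative model [11]. In our problem neither the tasks nor the vectors to be encoded are observed.

Assos, Brahmbhatt and Hazan [12] prove a conditional hardness result for exp-concave losses: optimal switching regret is unattainable in polynomial time even for two-valued comparators. Such comparators move along a line. Our results show that path-length rates nevertheless admit efficient adaptation once a polynomial additive term is allowed.

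**Testing and potentials.** Predicting so as to defeat a betting strategy is defensive forecasting [13]. We combine it with the multiplicative bets of [14] and the gradient correction for constraints of [15]. We also use Gaussian smoothing potentials [16] and the trace-exponential argument of matrix multiplicative weights [17].

**Filtering and geometry.** Our filter identity is the classical energy identity of recursive least squares. Using a contracting recursion to bound covariance in all directions was suggested by the self-balancing walk of Alweiss, Liu and Sawhney [18]. Approximating norms by polynomials follows Barvinok [19]. The lower bound uses the Milman–Pisier inequality [20, 21].

## 3 Problem setup

**Assumption 3.1 (Geometry and curvature).** The compact convex set $\mathcal W\subset\mathbb R^d$ contains the origin and has diameter at most $1$. On $\mathcal W$, each $f_t$ is differentiable and $\eta$-exp-concave, with $\|\nabla f_t\|\le1$.

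Unmarked norms are Euclidean or operator norms. Translation and rescaling reduce diameter $D$ and gradient bound $G$ to this case, with curvature $\eta GD$. For upper bounds we take $T$ to be a power of two, appending zero losses if needed.

Let $\Delta_t=u_t-u_{t-1}$, let $\Delta$ be the matrix with columns $\Delta_2,\dots,\Delta_T$, and let $P_T=\sum_t\|\Delta_t\|$. A *drift set* is an origin-symmetric compact convex set $B\ne\{0\}$. Its gauge $\|\cdot\|_B$ is infinite outside its span. With $Z$ a standard Gaussian vector, put
$$
P_B=\sum_{t=2}^T\|\Delta_t\|_B,\qquad \|\theta\|_{B^\circ}=\max_{x\in B}\langle\theta,x\rangle,\qquad \omega(B)=\mathbb E\|Z\|_{B^\circ}.
$$
A *form* is a homogeneous polynomial. For an integer $p\ge1$, define the *level-$p$ width*
$$
\omega_p(B)=\inf\Big\{(\mathbb E q(Z))^{1/(2p)}:\ q\text{ is a convex form of degree }2p,\ \ q\ge\|\cdot\|_{B^\circ}^{2p}\Big\}.
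$$
Always $\omega\le\omega_p$, and Proposition A.2 gives reverse inequalities. Both $\omega(B)P_B$ and $\omega_p(B)P_B$ are unchanged when $B$ is rescaled.

Write $\Lambda=1+\log(dT)$. The notation $\widetilde O$ hides powers of $\Lambda$. Positive constants $C,c$ may vary between lines and depend only on $p$ and $\eta$. Those in the algorithm depend only on $p$. As in [1], we count exact real operations and charge $O(d^3)$ for an eigendecomposition.

## 4 Algorithm and upper bounds

We first describe a rule that passes any given list of tests. We then specify the list, state the guarantees, and explain the proof.

### 4.1 Predicting against a list of tests

The learner works with corrected gradients $g_t$ of norm at most $1$. A *capital* is a nonnegative process satisfying
$$
Y_t\le Y_{t-1}+\langle g_t,\ \beta_t^Yw_t+v_t^Y\rangle,
$$
where $\beta_t^Y\ge0$ and $v_t^Y\in\mathbb R^d$ are known before round $t$.

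A *test* is a sequence $b_t=\epsilon_tw_t+v_t$, where $\epsilon_t\in\{0,1\}$ and $v_t$ are known before round $t$ and $\|v_t\|\le C(dT)^C$. For each $\lambda\in\{2^{-1},\dots,2^{-\lceil C\Lambda\rceil}\}$, a test generates the capital
$$
Y_0=1,\qquad Y_t=\begin{cases}Y_{t-1}(1+\lambda\langle g_t,b_t\rangle)&\text{if }\lambda(1+\|v_t\|)\le1/2,\\ Y_{t-1}&\text{otherwise.}\end{cases}
$$

**Algorithm 1.** Given finitely many capitals, do the following in round $t$.

1. Compute $y_t=-\sum_Yv_t^Y\big/\sum_Y\beta_t^Y$ and play its Euclidean projection $w_t$ onto $\mathcal W$.
2. Let $n_t=(y_t-w_t)/\|y_t-w_t\|$, with $n_t=0$ if $y_t=w_t$.
3. Set $g_t=\nabla f_t(w_t)-\min\{0,\langle\nabla f_t(w_t),n_t\rangle\}\,n_t$ and update the capitals.

### 4.2 Floored filters and their residuals

Run one filter for each $\mu\in\{1,2,4,\dots,T\}$ and each dyadic interval $I=[i,j]\subseteq[T]$. We omit $\mu$ and $I$ from the notation when they are clear. Start from $A_i=\mathrm{Id}$ and set
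$$
A_t^+=A_t+g_tg_t^\top,\qquad \kappa_t=(A_t^+)^{-1}g_t,\qquad h_t=\langle g_t,\kappa_t\rangle.
$$
Obtain $A_{t+1}$ by capping the eigenvalues of $A_t^+$ at $\mu$. This is the covariance floor of [1], written for the precision matrix.

For any sequence of vectors $x=(x_t)_{t\in I}$, define
$$
z_i[x]=0,\qquad e_t[x]=x_t-z_t[x],\qquad z_{t+1}[x]=z_t[x]+\kappa_t\langle g_t,e_t[x]\rangle.
$$
These are linear in $x$. For a subinterval $J\subseteq I$, let $E_t^J$ be the matrix of $v\mapsto e_t[v\mathbf 1_J]$. It is known before round $t$ and vanishes before $J$ begins. The *residuals* are
$$
\theta_J=\sum_{t\in I}(E_t^J)^\top g_t,\qquad\theta_s=\theta_{[s,j]}.
$$
They are additive over disjoint subintervals. Each residual is, after scaling, the endpoint of a walk:
$$
\nu_J=8\min\{|J|,\mu\},\quad \xi_t^J=\nu_J^{-1/2}(E_t^J)^\top g_t,\quad X_t^J=\sum_{\tau=i}^t\xi_\tau^J,\quad V_t^J=\sum_{\tau=i}^t\xi_\tau^J(\xi_\tau^J)^\top.
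$$
Lemma B.2 shows that $V_t^J\preceq\mathrm{Id}$. Take $\sigma^2=C_0\Lambda$ with $C_0$ sufficiently large. For a function $\phi$, define
$$
\phi_t^J(x)=\mathbb E\,\phi\big(x+\sigma(2\,\mathrm{Id}-V_t^J)^{1/2}Z\big),\qquad D_t^J[\phi]=\nabla\phi_{t-1}^J(X_{t-1}^J).
$$
The vector $D_t^J[\phi]$ is known before round $t$ and is linear in $\phi$.

The *level-$p$ learner* runs Algorithm 1 with five families of tests. The first four are included for every filter and vanish outside $I$.

- **(T1)** $b_t=w_t-z_t[w]$.
- **(T2)** $b_t=\pm E_t^{[s+1,j]}\kappa_s/\sqrt{h_s}$, for $i\le s<j$. This is zero for $t\le s$, and is set to zero if $h_s=0$.
- **(T3)** $b_t=\pm E_t^Jv$, for every dyadic $J\subseteq I$ and every coordinate vector $v$.
- **(T4)** $b_t=\pm E_t^{[s,j]}v$, for every $s\in I$ and every $v$ in an orthonormal eigenbasis of $\sum_{I'}\sum_{s'\in I'}\theta^{I'}_{s'}(\theta^{I'}_{s'})^\top$. The sum is over earlier dyadic intervals with the same length and the same $\mu$.

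The last family runs over the whole horizon.

- **(T5)** For every $\mu$, all powers of two $\ell\le n\le T$, and every monomial $x^\alpha$ of degree $2p$,
$$
b_t=\pm\frac{\ell}{n}\sum_{\substack{J\subseteq I\text{ dyadic}\\ |J|=\ell}}\nu_J^{-1/2}E_t^J\,D_t^J[x^\alpha],
$$
where $I$ is the dyadic interval of length $n$ containing $t$.

Test (T1) with $I=\{t\}$ makes the denominator in Algorithm 1 positive.

### 4.3 Regret and computational guarantees

**Theorem 4.1 (Adaptation to unknown geometry).** Fix $p\ge1$. Under Assumption 3.1, the level-$p$ learner satisfies
$$
\operatorname{Reg}_T(u_{1:T})\le C\Lambda^4\Big[d^{2p+1}+\big(d^{1/p}\,\omega_p(B)^2\,TP_B^2\big)^{1/3}\Big]
$$
for every loss sequence, every comparator path, and every drift set $B$. Each round uses one gradient, one Euclidean projection, and $\widetilde O(Td^{2p+1})$ operations.

The factor $d^{1/p}$ pays for movement concentrated in short bursts. The next result avoids it by using the nuclear norm of the increments. It also shows that the learner retains the curved guarantee of [1], up to logarithms.

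**Theorem 4.2 (Nuclear-norm regret).** The same learner, with or without (T5), satisfies
$$
\operatorname{Reg}_T(u_{1:T})\le C\Lambda^3\min\Big\{d^2+\big(T\|\Delta\|_{\rm nuc}\big)^{2/3},\ \ d+(dTP_T^2)^{1/3}\Big\}.
$$

For an ellipsoid $B=\{Q^{1/2}x:\|x\|\le1\}$, matrix Cauchy–Schwarz gives $\|\Delta\|_{\rm nuc}^2\le\operatorname{tr}Q\sum_t\|\Delta_t\|_B^2$. Also $\operatorname{tr}Q\asymp\omega(B)^2$. Hence every path with speed $\|\Delta_t\|_B\le P/T$ has regret
$$
\widetilde O\Big(d^2+\big(\omega(B)^2TP^2\big)^{1/3}\Big).\tag{1}
$$

### 4.4 Why the geometry can be learned

The proof has three steps. First, curvature and tests (T1)–(T3) give, for every filter,
$$
\operatorname{Reg}_I\le\widetilde O\Big(d+\frac{|I|}{\mu}+\sqrt\mu\sum_{s=i+1}^j\|\Delta_s\|\Big)-\sum_{s=i+1}^j\langle\theta_s,\Delta_s\rangle.
$$
The Euclidean movement term has no dimension factor, and the residuals do not depend on the comparator. Only the last sum is sensitive to the directions of motion.

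Second, residuals behave like Gaussian vectors of covariance $\widetilde O(\mu)\mathrm{Id}$. The comparison holds for any convex function, up to an error that is linear in that function. Testing each monomial therefore controls all convex forms of degree $2p$, although the monomials themselves need not be convex.

Third, we partition the path so that no interval carries too much movement. Hölder's inequality bounds the last sum by $\widetilde O(d^{1/(2p)}\omega_p(B)\sqrt\mu P_B)$. Balancing this against $T/\mu$ gives Theorem 4.1.

### 4.5 Extension to every drift set

When $B$ is known, its support function can be tested directly. This gives the benchmark for adaptation. We make no running-time claim for this variant.

**Theorem 4.3 (Known geometry).** For every drift set $B$, there is a proper learner such that, under Assumption 3.1, all comparator paths satisfy
$$
\operatorname{Reg}_T(u_{1:T})\le C\Lambda^3\Big[d+\big(\omega(B)^2TP_B^2\big)^{1/3}\Big].
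$$

## 5 Lower bounds and minimax optimality

The lower bounds use $\mathcal W_d=\{w:\|w\|\le1/2\}$, the zero loss, and the losses
$$
f(w)=\tfrac13(\langle x,w\rangle-y)^2,\qquad\|x\|=1,\quad y\in\{-1,1\}.\tag{2}
$$
These satisfy Assumption 3.1 with $\eta=2/3$. The adversary is oblivious. Learners may be randomized and computationally unbounded.

### 5.1 A matching lower bound

Call $B$ *normalized* if $\max_{x\in B}\|x\|=1$. The *curved regime* is
$$
Cd^{3/2}T^{-1/2}\le P\le cT/d^3,\tag{3}
$$
with suitable universal constants.

**Theorem 5.1 (Gaussian width is necessary).** Let $B$ be normalized and assume (3). For every learner, there are losses and a path with $\|\Delta_t\|_B\le P/T$ for all $t$ such that
$$
\mathbb E\operatorname{Reg}_T(u_{1:T})\ge c\,\frac{(\omega(B)^2TP^2)^{1/3}}{\log^{4/3}(2d)}.
$$

**Why the construction is hard.** A set of large Gaussian width has a projection of large volume. The comparator repeatedly moves to a point whose projection is uniformly random. The losses query only the coordinates of that projection, so each move creates enough entropy to force new errors.

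### 5.2 The price of adaptation

**Theorem 5.2 (The additive terms are necessary).** Fix $p\ge1$, and let $T\ge Cd^{p+2}$ and $1\le L\le cd$.

1. If a learner has expected regret at most $A+(L\,\omega_p(B)^2TP_B^2)^{1/3}$ for all losses, paths and drift sets, then $A\ge c\,d(d/L)^p$.
2. If it has expected regret at most $A+(LT^2\|\Delta\|_{\rm nuc}^2)^{1/3}$ for all losses and paths, then $A\ge cd^2/L$.

At polynomial horizons, the term $d^2$ in Theorem 4.2 is therefore optimal up to logarithms. For $p\ge2$, the additive term in Theorem 4.1 cannot fall below $\widetilde\Omega(d^p)$.

### 5.3 The minimax rate

For a constant $a\ge1$, let $\mathcal B_a$ consist of the convex hulls of at most $d^a$ pieces. Each piece is a centered ellipsoid or a symmetric polytope with at most $d^a$ facets. Pieces may be lower-dimensional, so segments are allowed.

**Corollary 5.3.** Let $B$ be normalized and assume (3). Over domains and losses satisfying Assumption 3.1 with $\eta=2/3$, the minimax regret under $P_B\le P$ is
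$$
\boxed{\ \mathcal R(B,T,P)=\widetilde\Theta\big(\omega(B)^{2/3}T^{1/3}P^{2/3}\big).\ }
$$
For fixed $a$ and $\delta\in(0,1)$, one polynomial-time learner has regret
$$
\widetilde O\big(d^{O(a/\delta)}+d^\delta\,\mathcal R(B,T,P)\big)
$$
simultaneously for all such $B\in\mathcal B_a$ and $P$.

*Proof.* The first statement combines Theorems 4.3 and 5.1. For $B\in\mathcal B_a$, Proposition A.2 gives $\omega_p(B)^2\le C\Lambda d^{a/p}\omega(B)^2$. Apply Theorem 4.1 with $p=\lceil(a+1)/(3\delta)\rceil$. ∎

## 6 Discussion and conclusion

In curved tracking, the squared Gaussian width of the drift plays the role of dimension. A learner can nearly attain the resulting rate for unknown subspaces, metrics and dictionaries by controlling low-order moments of its own residuals.

Three gaps remain. For arbitrary paths we lose a factor $d^\delta$, and we do not know whether polynomial time forces this loss. The best additive exponent at level $p\ge2$ lies between $p$ and $2p+1$. Finally, our total running time is quadratic in $T$ and assumes real arithmetic, whereas [1] gives a near-linear, finite-precision implementation for Euclidean path length.

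## Appendix A. Preliminaries

### A.1 Exp-concavity and Gaussian inequalities

Put $\gamma=\frac12\min\{\eta,1/4\}$. By [22, Lemma 3], for $w,u\in\mathcal W$,
$$
f_t(w)-f_t(u)\le a-\tfrac\gamma2a^2,\qquad a=\langle\nabla f_t(w),w-u\rangle.\tag{4}
$$

We use three standard Gaussian facts. If $F$ is $1$-Lipschitz, then $\operatorname{Var}F(Z)\le1$ and $\mathbb P(F(Z)>\mathbb EF(Z)+x)\le e^{-x^2/2}$ for $x\ge0$. If $q$ is a polynomial of degree at most $2p$, hypercontractivity gives $\|q(Z)\|_{L^4}\le3^p\|q(Z)\|_{L^2}$.

Since $\omega(B)\ge\sqrt{2/\pi}\max_{x\in B}\|x\|$, the variance bound implies
$$
\mathbb E\|Z\|_{B^\circ}^2\le3\,\omega(B)^2.\tag{5}
$$

### A.2 Convex forms and representative drift sets

**Lemma A.1.** Let $q=\sum_\alpha q_\alpha x^\alpha$ be a nonnegative convex form of degree $2p$ with $\mathbb Eq(Z)=1$. Then $q\le\|\cdot\|^{2p}$ and $\sum_\alpha|q_\alpha|\le(9d)^p$.

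*Proof.* For a unit vector $v$, conditional Jensen gives $1\ge\mathbb Eq(\langle Z,v\rangle v)\ge q(v)$.

Hölder's inequality gives $\|q\|_{L^2}\le\|q\|_{L^1}^{1/3}\|q\|_{L^4}^{2/3}$, so hypercontractivity yields $\|q\|_{L^2}\le9^p$. For $|\alpha|=2p$, the coefficient of the monic Hermite polynomial $\mathrm{He}_\alpha$ in $q$ is $q_\alpha$. Orthogonality gives $\sum\alpha!\,q_\alpha^2\le9^{2p}$. There are at most $d^{2p}$ terms, and Cauchy–Schwarz completes the proof. ∎

**Proposition A.2.**

1. If $B=\{Q^{1/2}x:\|x\|\le1\}$, then $\omega_p(B)^2\le2p\operatorname{tr}Q\le6p\,\omega(B)^2$.
2. If $B$ has $2N$ facets, then $\omega_p(B)^2\le C\log(2N)\,\omega(B)^2$.
3. If $B=\operatorname{conv}(B_1\cup\dots\cup B_N)$, then $\omega_p(B)^2\le N^{1/p}\max_l\omega_p(B_l)^2$ and $\omega(B)\ge\max_l\omega(B_l)$.

*Proof.* For part 1, take $q(x)=(x^\top Qx)^p$. Minkowski's inequality in an eigenbasis gives $\|Z^\top QZ\|_{L^p}\le2p\operatorname{tr}Q$. Then use (5).

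For part 2, work in the span of $B$ and write $\|x\|_B=\max_{l\le N}|\langle a_l,x\rangle|$. Let $H$ minimize $\tau=\operatorname{tr}H^{-1}$ over convex combinations of the $a_la_l^\top$. Differentiating toward $a_la_l^\top$ gives $\|H^{-1}a_l\|^2\le\tau$. By (5) and the Gaussian maximal inequality,
$$
\tau=\mathbb E\langle Z,H^{-1}Z\rangle\le\mathbb E\big[\|Z\|_{B^\circ}\|H^{-1}Z\|_B\big]\le C\omega(B)\sqrt{\tau\log(2N)}.
$$
Since $B\subseteq\{x:x^\top Hx\le1\}$, part 1 gives $\omega_p(B)^2\le2p\tau$.

For part 3, use $\|\cdot\|_{B^\circ}=\max_l\|\cdot\|_{B_l^\circ}$ and add admissible forms for the pieces. ∎

## Appendix B. Proofs for Section 4

### B.1 Useful lemmas

The first lemma turns each test into a deterministic concentration inequality.

**Lemma B.1 (All tests pass).** Run Algorithm 1 with $M\le C(dT)^C$ capitals, each with $Y_0\le2$. Then $\|g_t\|\le1$, and every capital stays at most $2M$. Inequality (4) holds at $w=w_t$ with $a=\langle g_t,w_t-u\rangle$. Every test satisfies, for all $\tau\le T$,
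$$
\sum_{t\le\tau}\langle g_t,b_t\rangle\le C\Lambda\Big(1+\max_{t\le\tau}\|v_t\|+\Big(\sum_{t\le\tau}\langle g_t,b_t\rangle^2\Big)^{1/2}\Big).\tag{6}
$$

*Proof.* The correction either leaves the gradient unchanged or removes its component along $n_t$. Thus $\|g_t\|\le1$ and $\langle g_t,n_t\rangle\ge0$. The total capital changes by at most
$$
\Big(\sum_Y\beta_t^Y\Big)\langle g_t,w_t-y_t\rangle\le0.
$$

Projection gives $\langle n_t,w_t-u\rangle\ge0$ for $u\in\mathcal W$. Hence $\langle g_t,w_t-u\rangle\ge\langle\nabla f_t(w_t),w_t-u\rangle$. Both numbers lie in $[-1,1]$, where $a-\gamma a^2/2$ is increasing. This transfers (4) to $g_t$.

Let $U$ be the outer parenthesis on the right of (6). Since $U\le C(dT)^C$, the grid contains some $\lambda\in(1/(4U),1/(2U)]$. Its capital bets in every round up to $\tau$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$
\log(2M)\ge\log Y_\tau\ge\lambda\sum_{t\le\tau}\langle g_t,b_t\rangle-\tfrac14.\qquad∎
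$$

**Lemma B.2 (Filter energy).** For any gradients of norm at most $1$, every filter has the following properties.

(a) For every input $x$,
$$
\max_t\|z_t[x]\|^2\le\sum_t\langle g_t,x_t\rangle^2,\qquad\sum_t\langle g_t,e_t[x]\rangle^2\le2\sum_t\langle g_t,x_t\rangle^2.
$$

(b) For every $s\in I$ and $v\in\mathbb R^d$,
$$
\max_t\|E_t^{[s,j]}v\|^2\le v^\top A_sv,\qquad\sum_t\langle g_t,E_t^{[s,j]}v\rangle^2\le2v^\top A_sv.
$$

(c) For every subinterval $J$, $\|E_t^J\|\le\sqrt{\nu_J}$ and $V_t^J\preceq\mathrm{Id}$.

(d) $\sum_{t\in I}h_t\le d\log\mu+|I|/\mu$.

*Proof.* We have $\mathrm{Id}\preceq A_t\preceq\mu\,\mathrm{Id}$ and $A_{t+1}\preceq A_t^+$. Sherman–Morrison gives $h_t\le1/2$. If $z'=z+\kappa_t(y-\langle g_t,z\rangle)$, expansion gives
$$
z'^\top A_t^+z'=z^\top A_tz+y^2-(1-h_t)(y-\langle g_t,z\rangle)^2.\tag{7}
$$
For (a), take $z=z_t[x]$ and $y=\langle g_t,x_t\rangle$, and telescope.

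For the input $v\mathbf 1_{[s,j]}$, we have $e_s=v$ and $e_{t+1}=e_t-\kappa_t\langle g_t,e_t\rangle$ for $t\ge s$. Telescoping (7) with $z=e_t$ and $y=0$ proves (b).

For (c), let $v$ be a unit vector. Part (a) bounds $\|E_t^Jv\|$ by $1+\sqrt{|J|}$ and $\sum_t\langle g_t,E_t^Jv\rangle^2$ by $2|J|$. Since $J$ is a difference of two suffixes, (b) bounds the same quantities by $2\sqrt\mu$ and $8\mu$.

For (d), consider $\log\det A-\operatorname{tr}A/\mu$. Passing from $A_t$ to $A_t^+$ changes it by at least $-\log(1-h_t)-1/\mu\ge h_t-1/\mu$. Capping cannot decrease it, because $\log x-x/\mu$ decreases for $x\ge\mu$. Its total increase is at most $d\log\mu$. ∎

These bounds also show that all vectors in (T1)–(T5) have norm at most $C(dT)^C$. There are at most $C(dT)^C$ tests, so Lemma B.1 applies. In particular, (T3) and (T4) give
$$
\|X_t^J\|_\infty\le C\Lambda\quad(J\text{ dyadic}),\qquad|\langle\theta_s,v\rangle|\le C\Lambda\sqrt\mu\quad(v\text{ as in (T4)}).\tag{8}
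$$

The next lemma is the only step that uses the curvature term in (4).

**Lemma B.3 (Linear certificate).** For every filter and comparator path, with $L_I=\sum_{s=i+1}^j\|\Delta_s\|$,
$$
\sum_{t\in I}[f_t(w_t)-f_t(u_t)]\le C\Lambda^3d+C\Lambda^2\frac{|I|}\mu+C\Lambda\sqrt\mu L_I-\sum_{s=i+1}^j\langle\theta_s,\Delta_s\rangle.
$$

*Proof.* Put $a_t=\langle g_t,w_t-u_t\rangle$ and $\|a\|^2=\sum_{t\in I}a_t^2$. Linearity of the filter gives
$$
\sum_ta_t=\sum_t\langle g_t,e_t[w]\rangle+\sum_t\langle g_t,z_t[w-u]\rangle-\sum_t\langle g_t,e_t[u]\rangle.\tag{9}
$$

*First term.* On $I$ we have $u=u_i\mathbf 1_I+\sum_{s>i}\Delta_s\mathbf 1_{[s,j]}$. Put $S=1+\sqrt\mu L_I$. Since $A_i=\mathrm{Id}$ and $\|u_i\|\le1$, Lemma B.2(b) and the triangle inequality give
$$
\|e_t[u]\|\le S,\qquad\sum_t\langle g_t,e_t[u]\rangle^2\le2S^2.
$$
Combine this with Lemma B.2(a) for the input $w-u$ to obtain
$$
\|z_t[w]\|\le\|a\|+1+S,\qquad\sum_t\langle g_t,e_t[w]\rangle^2\le2(\|a\|+S)^2.
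$$
By (T1) and (6), the first term of (9) is at most $C\Lambda(\|a\|+S)$.

*Second term.* Solving the recursion gives $z_t[w-u]=\sum_{s<t}a_sE_t^{[s+1,j]}\kappa_s$. The second term therefore equals $\sum_{s<j}a_s\langle\theta_{s+1},\kappa_s\rangle$. Since $\kappa_s^\top A_{s+1}\kappa_s\le h_s$, test (T2) and Lemma B.2(b) give $|\langle\theta_{s+1},\kappa_s\rangle|\le C\Lambda\sqrt{h_s}$. By Cauchy–Schwarz and Lemma B.2(d), the second term is at most
$$
C\Lambda\|a\|\sqrt{d\log\mu+|I|/\mu}.
$$

*Third term.* Including its sign, it equals $-\langle\theta_i,u_i\rangle-\sum_{s>i}\langle\theta_s,\Delta_s\rangle$. Test (T3) with $J=I$, together with Lemma B.2(b) and $A_i=\mathrm{Id}$, gives $\|\theta_i\|\le C\Lambda\sqrt d$.

By Lemma B.1, the regret on $I$ is at most $\sum_ta_t-\gamma\|a\|^2/2$. Substitute the three bounds and maximize the resulting quadratic in $\|a\|$. ∎

It remains to compare the residuals with Gaussian vectors.

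**Lemma B.4 (Gaussian comparison).** Let $\phi$ be convex with $0\le\phi(x)\le(1+\|x\|)^{2p}$. For any subinterval $J$, put $\Phi_t=\phi_t^J(X_t^J)$. Then $\phi(X_t^J)\le\Phi_t$, and
$$
\Phi_t\le\Phi_{t-1}+\langle D_t^J[\phi],\xi_t^J\rangle+\varepsilon,\qquad\varepsilon=C(dT)^{2p}e^{-\sigma^2/4}.
$$
Here $C\ge2$ does not depend on $\sigma\ge2$.

*Proof.* The first claim is Jensen's inequality. Drop the superscript $J$ and define $\psi(x)=\phi_t(X_{t-1}+x\xi_t)$ for $x\in\mathbb R$. This function is smooth, convex and nonnegative.

Let $\zeta$ be a scalar standard Gaussian. The smoothing covariances at times $t-1$ and $t$ differ by $\sigma^2\xi_t\xi_t^\top$. Hence, using Gaussian integration by parts,
$$
\Phi_t=\psi(1),\qquad\Phi_{t-1}=\mathbb E\psi(\sigma\zeta),\qquad\langle D_t[\phi],\xi_t\rangle=\mathbb E\psi'(\sigma\zeta)=\mathbb E[\psi(\sigma\zeta)\zeta/\sigma].
$$
Let $\tilde\psi(x)=\psi(x)-\psi(1)-\psi'(1)(x-1)\ge0$. Since $\mathbb E[1+\zeta/\sigma]=\mathbb E[\sigma\zeta(1+\zeta/\sigma)]=1$,
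$$
\Phi_{t-1}+\langle D_t[\phi],\xi_t\rangle-\Phi_t=\mathbb E\big[\tilde\psi(\sigma\zeta)(1+\zeta/\sigma)\big].
$$
The integrand is nonnegative unless $\zeta<-\sigma$.

For $x<0$, convexity and nonnegativity give $\tilde\psi(x)\le\psi(x)+\psi(2)(1+|x|)$. Also $\psi(x)\le C(T+|x|+\sigma\sqrt d)^{2p}$ for all $x$, because every $\|\xi_\tau\|\le1$. On $\{\zeta<-\sigma\}$, the integrand thus has absolute value at most $C(dT)^{2p}|\zeta|^{4p+3}$. This event has probability at most $e^{-\sigma^2/2}$, and Cauchy–Schwarz finishes the proof. ∎

We choose $C_0$ large enough that $T\varepsilon\le1$.

**Lemma B.5 (All convex forms at once).** Let $q$ be as in Lemma A.1. For every $\mu$ and all powers of two $\ell\le n\le T$,
$$
\sum_{|I|=n}\ \sum_{J\subseteq I,\ |J|=\ell}q(\theta_J^I)\le C\Lambda^{2p}\mu^{p-1}\big(T+nd^{2p}\big),
$$
where both sums are over dyadic intervals.

*Proof.* The vector $D_t^J[x^\alpha]$ is supported on the at most $2p$ coordinates occurring in $x^\alpha$. Each entry is a constant multiple of a moment of order $2p-1$ of a Gaussian vector. By (8), that vector has coordinate means and standard deviations at most $C\Lambda$ in absolute value. Hölder's inequality bounds each entry by $C\Lambda^{2p-1}$. The supporting coordinates do not depend on $t$, so $V_j^J\preceq\mathrm{Id}$ gives
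$$
\sum_{t\in I}\langle D_t^J[x^\alpha],\xi_t^J\rangle^2\le C\Lambda^{4p-2}.
$$

The corresponding test (T5) is an average over $J$. Its vectors have norm at most $C\Lambda^{2p-1}$, and its sum of squares is at most $C\Lambda^{4p-2}T/n$. By (6),
$$
S_\alpha:=\frac\ell n\sum_{I,J}\sum_{t\in I}\langle D_t^J[x^\alpha],\xi_t^J\rangle\qquad\text{satisfies}\qquad|S_\alpha|\le C\Lambda^{2p}\sqrt{T/n}.
$$

Apply Lemma B.4 to $q$ and telescope along each walk. The initial potential is $(2\sigma^2)^p$. Linearity of $D_t^J$ and Lemma A.1 give
$$
\begin{aligned}
\frac\ell n\sum_{I,J}q\big(\nu_J^{-1/2}\theta_J^I\big)
&\le\frac Tn\big((2\sigma^2)^p+1\big)+\sum_\alpha q_\alpha S_\alpha\\
&\le C\Lambda^{2p}\Big(\frac Tn+d^p\sqrt{\frac Tn}\Big)\le C\Lambda^{2p}\Big(\frac Tn+d^{2p}\Big).
\end{aligned}
$$
Finally, use homogeneity and $\nu_J^p/\ell\le8^p\mu^{p-1}$. ∎

### B.2 Proof of Theorem 4.1

Each upper-bound proof sets a target $R\ge1$. If $R>T$, the trivial bound $\operatorname{Reg}_T\le T$ suffices. Otherwise we use the power of two $\mu$ satisfying
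$$
R\le T/\mu<2R.\tag{10}
$$

Fix $B$ with $P_B<\infty$ and a form $q$ admissible for $\omega_p(B)$. Rescale both so that $\mathbb Eq(Z)=1$. By Lemma A.1, $B$ lies in the Euclidean unit ball, so $P_T\le P:=P_B$. It suffices to prove $\operatorname{Reg}_T\le C\Lambda^4R$ for
$$
R=d^{2p+1}+(d^{1/p}TP^2)^{1/3},
$$
and then take the infimum over $q$.

*Partition.* Start from the dyadic intervals whose length is the largest power of two at most $d\mu$. There are at most $4R/d$ of them. Repeatedly halve any interval whose internal $B$-length $P_I$ exceeds $Pd/R$. At each length, at most $R/d$ intervals are halved. The final partition $\mathcal P$ therefore satisfies
$$
|\mathcal P|\le C\Lambda R/d,\qquad |I|\le d\mu,\qquad P_I\le Pd/R\quad(I\in\mathcal P).
$$

*Residuals.* Let $M_I=\max_{s\in I}\|\theta_s^I\|_{B^\circ}$. Every suffix of $I$ is a disjoint union of at most $C\Lambda$ dyadic intervals, so
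$$
M_I^{2p}\le C\Lambda^{2p-1}\sum_{J\subseteq I\text{ dyadic}}q(\theta_J^I).
$$
For $n\le d\mu$, we have $nd^{2p}\le\mu R\le T$. Since $q\ge0$, summing Lemma B.5 over the at most $C\Lambda^2$ pairs $(n,\ell)$ gives
$$
\sum_{I\in\mathcal P}M_I^{2p}\le C\Lambda^{4p+1}\mu^pR.
$$
Hölder's inequality with weights $P_I$ now yields
$$
\sum_{I\in\mathcal P}P_IM_I\le P^{1-\frac1{2p}}\Big(\frac{Pd}R\sum_{I\in\mathcal P}M_I^{2p}\Big)^{\frac1{2p}}\le C\Lambda^3d^{1/(2p)}\sqrt\mu\,P.
$$

*Regret.* Sum Lemma B.3 over $\mathcal P$ to get
$$
\operatorname{Reg}_T\le C\Lambda^4R+C\Lambda^3d^{1/(2p)}\sqrt\mu\,P.
$$
By (10), $d^{1/(2p)}\sqrt\mu P\le(d^{1/p}TP^2/R)^{1/2}\le R$. This proves the regret bound.

*Running time.* In any round, $O(\Lambda^2)$ filters are active. Each has $O(T)$ dyadic subintervals and suffixes. Their matrices and test vectors need $O(d^2)$ operations per subinterval. Each $D_t^J[x^\alpha]$ has at most $2p$ nonzero entries, which Wick's formula evaluates in a constant number of operations. Thus (T5) costs $O(Td^{2p+1})$ per filter. The eigendecompositions cost $O(d^3)$, and the grid for $\lambda$ adds a factor $O(\Lambda)$. ∎

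### B.3 Proof of Theorem 4.2

Set $R=d^2+(T\|\Delta\|_{\rm nuc})^{2/3}$ and choose $\mu$ by (10). Let $n$ be the largest power of two at most $d\mu$. The number $K=T/n$ of dyadic intervals of this length satisfies $d\le K\le4R/d$.

For the $k$th interval, put $G_k=\sum_{s\in I_k}\theta_s\theta_s^\top$ and $S_k=\sum_{l\le k}G_l$. By (8), in an eigenbasis of $S_{k-1}$, all diagonal entries of $G_k$ are at most $H=C\Lambda^2n\mu$. In particular, $0\preceq G_k\preceq dH\,\mathrm{Id}$.

Use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, followed by $e^x\le1+2x$ on $[0,1]$:
$$
\operatorname{tr}e^{S_k/(dH)}\le\operatorname{tr}\Big[e^{S_{k-1}/(dH)}\Big(\mathrm{Id}+\frac{2G_k}{dH}\Big)\Big]\le\Big(1+\frac2d\Big)\operatorname{tr}e^{S_{k-1}/(dH)}.
$$
Iterating gives $\|S_K\|\le H(d\log d+2K)\le C\Lambda^3\mu T$.

Sum Lemma B.3 over these intervals. The residual terms pair $\Delta$ with a matrix whose columns are the $\theta_s$, replaced by zero at interval starts. This matrix has operator norm at most $\|S_K\|^{1/2}$. Since also $P_T\le\sqrt T\|\Delta\|_{\rm nuc}$,
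$$
\operatorname{Reg}_T\le C\Lambda^3R+C\Lambda^{3/2}\sqrt{\mu T}\,\|\Delta\|_{\rm nuc}\le C\Lambda^3R.
$$

For the second bound, take $I=[T]$ and $R=d+(dTP_T^2)^{1/3}$. Equation (8) gives $\|\theta_s\|\le C\Lambda\sqrt{d\mu}$. Lemma B.3 and $\sqrt{d\mu}P_T\le R$ complete the proof. ∎

### B.4 Proof of Theorem 4.3

Normalize $B$. Then $\|\cdot\|_{B^\circ}$ is $1$-Lipschitz, $P_T\le P_B$, and $\omega(B)\ge\sqrt{2/\pi}$. Define
$$
\phi(x)=\Big(\|x\|_{B^\circ}-\sqrt2\,\sigma(\omega(B)+\sigma)\Big)_+.
$$
Run Algorithm 1 with (T1)–(T3) and one more capital for each $\mu$ and each suffix $J$ of $I=[T]$:
$$
Y_t=\frac{\Phi_t}{T\varepsilon}+\frac{T-t}T.
$$
By Lemma B.4 with $p=1$, this is a capital with $\beta_t^Y=0$ and $v_t^Y=E_t^JD_t^J[\phi]/(T\varepsilon\sqrt{\nu_J})$. Gaussian concentration gives $\Phi_0\le\sqrt2e^{-\sigma^2/2}\le\varepsilon$, so $Y_0\le2$.

The number $M$ of capitals is polynomial in $dT$ and does not depend on $\sigma$. Choose $C_0$ so that $2MT\varepsilon\le1$. Lemma B.1 then gives $\phi(X_T^J)\le\Phi_T\le1$. Hence
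$$
\|\theta_s\|_{B^\circ}\le C\Lambda\,\omega(B)\sqrt\mu\qquad\text{for all }s.
$$
Apply Lemma B.3 with $I=[T]$, choosing $\mu$ by (10) for $R=d+(\omega(B)^2TP_B^2)^{1/3}$. ∎

## Appendix C. Proofs for Section 5

### C.1 Useful lemmas

Both lower bounds use one construction. Let $x_1,\dots,x_m$ be orthonormal. Let $U\in\mathcal W_d$ be random, with $(\langle x_l,U\rangle)_{l\le m}$ uniform on a set of volume $\rho^m$. Fix positive integers $K,n$ with $2Kmn\le T$. Draw independent copies $U_1,\dots,U_K$ and put $U_0=0$.

Phase $k$ has two parts.

1. For $mn$ rounds, the losses vanish and the comparator moves at constant velocity from $U_{k-1}$ to $U_k$.
2. For $mn$ rounds, it stays at $U_k$. Each $x_l$ is used $n$ times in (2), with conditionally independent labels of mean $\langle x_l,U_k\rangle$.

Any remaining rounds have zero loss and no movement.

**Lemma C.1 (Entropy forces regret).** If $n\rho^2\ge128$, every learner has expected regret at least $Km/4$.

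*Proof.* Fix a phase, and condition on earlier phases and the learner's randomness. In a labeled round, let $a=\langle x_l,U_k\rangle$ and $\hat a=\langle x_l,w_t\rangle$. Both lie in $[-1/2,1/2]$. The conditional expected regret is $(a-\hat a)^2/3$.

The KL divergence between signs with means $a$ and $\hat a$ is at most their $\chi^2$ divergence, which is
$$
\frac{(a-\hat a)^2}{1-\hat a^2}\le\frac43(a-\hat a)^2.
$$
By the chain rule, the expected sum of these divergences is at least the mutual information between the mean vector $(\langle x_l,U_k\rangle)_l$ and the labels. The regret of the phase is thus at least one quarter of this information.

The mean vector has differential entropy $m\log\rho$. Sample means estimate each coordinate with mean squared error at most $1/n$. Its conditional entropy given the labels is therefore at most $\frac m2\log(2\pi e/n)$. The information is at least
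$$
\frac m2\log\frac{n\rho^2}{2\pi e}\ge m.
$$
Sum over the phases. ∎

**Lemma C.2 (A projection of large volume).** Let
$$
\vartheta=\max_{1\le m\le d}\ \max_{\dim F=m}\ m\operatorname{vol}_m(\Pi_FB)^{1/m},
$$
where $\Pi_F$ is orthogonal projection. Then $\omega(B)\le C\vartheta\log^2(2d)$.

*Proof.* The Milman–Pisier inequality ([20]; see also [21]) states that every symmetric convex body satisfies
$$
\omega(B)\le C\sum_{m=1}^d\frac{\log(1+m)}{\sqrt m}\,v_m,\qquad v_m=\max_{\dim F=m}\Big(\frac{\operatorname{vol}_m(\Pi_FB)}{\operatorname{vol}_m(B_2^m)}\Big)^{1/m},
$$
where $B_2^m$ is the Euclidean unit ball. Apply it in the span of $B$. Since $\operatorname{vol}_m(B_2^m)^{1/m}\ge c/\sqrt m$, we have $v_m\le C\vartheta/\sqrt m$. Summation proves the claim. ∎

### C.2 Proof of Theorem 5.1

Choose $m,F$ attaining $\vartheta$, and an orthonormal basis $x_1,\dots,x_m$ of $F$. Normalization gives $2\le\vartheta\le2d$. Put
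$$
R=(\vartheta^2TP^2)^{1/3},\qquad K=\Big\lfloor\frac R{32m}\Big\rfloor,\qquad n=\Big\lfloor\frac T{2Km}\Big\rfloor,\qquad r=\frac{Pmn}{2T}.
$$
With suitable constants in (3), we have $32m\le R\le T$ and $32Pm\le R$. Consequently $K,n\ge1$ and
$$
K\ge\frac R{64m},\qquad n\ge\frac T{4Km},\qquad r\le\frac P{4K}\le\frac12.
$$

Draw a uniform point of $\Pi_FB$, take its minimum-norm preimage in $B$, and multiply by $r$. This defines $U\in\mathcal W_d$ with $\rho=r\vartheta/m$. Each comparator step has $B$-norm at most $2r/(mn)=P/T$. Moreover,
$$
n\rho^2=\frac{\vartheta^2P^2n^3}{4T^2}\ge\frac{R^3}{256(Km)^3}\ge128.
$$
Lemma C.1 gives expected regret at least $R/256$. Some deterministic choice of losses and path attains this expectation. Lemma C.2 completes the proof. ∎

### C.3 Proof of Theorem 5.2

Take $m=d$ with the coordinate basis. For $1\le K\le d^p$, set
$$
n=\lfloor T/(2Kd)\rfloor,\qquad\rho=\sqrt{128/n}.
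$$
The assumption on $T$ gives $n\ge128d$ and $T\le4Kdn$. Let $U$ be uniform on $[-\rho/2,\rho/2]^d\subseteq\mathcal W_d$. By Lemma C.1, the expected regret is at least $Kd/4$.

*Part 1.* For each realized path, let $B$ be the convex hull of the vectors $\pm(U_k-U_{k-1})$. They have norm at most $\rho\sqrt d$. Thus $P_B\le K$, and Proposition A.2 gives $\omega_p(B)^2\le2pK^{1/p}\rho^2d$. Since $T\rho^2\le512Kd$, averaging the assumed guarantee gives
$$
\frac{Kd}4\le A+Kd\Big(\frac{1024\,pLK^{1/p}}d\Big)^{1/3}.
$$
Choose $K=\lfloor(2^{-19}d/(pL))^p\rfloor$, which is at least $1$ because $L\le cd$. The last term is at most $Kd/8$. Hence $A\ge Kd/8\ge c\,d(d/L)^p$.

*Part 2.* Each phase contributes $dn$ equal nonzero columns to $\Delta$, each of norm at most $\rho\sqrt d/(dn)$. This block has nuclear norm at most $\rho/\sqrt n$. Therefore
$$
T^2\|\Delta\|_{\rm nuc}^2\le T^2K^2\rho^2/n\le2048K^4d^2.
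$$
The assumed guarantee gives $Kd/4\le A+Kd(2048LK/d)^{1/3}$. With $K=\lfloor2^{-20}d/L\rfloor$, we obtain $A\ge cd^2/L$. ∎
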